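# Exact sampling after a small perturbation: monotone versus anti-monotone lattice systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Häggström and Nelander asked whether anti-monotone simulation is in general harder than monotone simulation. We show that it is, for two-valued lattice systems with bounded interactions of finite range in dimension $d\ge3$, provided that the external field may be perturbed slightly and that NP ≠ RP. In any dimension, every such monotone system on $N$ sites has an arbitrarily small perturbation which the Propp–Wilson algorithm samples in $O(N\log N)$ expected steps. A random perturbation, constant on blocks, gives $N^{1+o(1)}$ steps with high probability. Neither high temperature nor translation invariance is assumed. In contrast, for $d\ge3$ there are anti-monotone systems for which it is NP-hard to sample from any sufficiently small perturbation, even one chosen by the algorithm.

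Keywords: coupling-from-the-past, monotonicity, anti-monotonicity, smoothed analysis, lattice gauge theory.

## 1. Introduction

The coupling-from-the-past algorithm of PROPP and WILSON (1996) gives exact samples from monotone spin systems, and HÄGGSTRÖM and NELANDER (1998) extended it to anti-monotone ones. In their simulations of the random-cluster model, the anti-monotone case was the slower of the two. They left open whether this is an instance of a general difference between the two kinds of system.

A direct comparison of worst cases does not settle the matter, because both classes contain difficult examples. The Gibbs sampler is very slow for the Ising ferromagnet at low temperature and zero field. On general graphs, approximating the partition function of a ferromagnet with arbitrary fields is as hard as approximately counting independent sets in bipartite graphs (GOLDBERG and JERRUM 2007). For the anti-monotone hard-core model the problem is NP-hard (SLY 2010), even on planar graphs when the activity is large (GOLDBERG, JERRUM and MCQUILLAN 2015).

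Our contribution is to show that, on lattices, the two classes differ in how stable the difficulty is. In the spirit of smoothed analysis (SPIELMAN and TENG 2004), we allow the external field at each site to change by at most a small constant $\eta$. For two-valued systems with bounded interactions of finite range we prove the following.

- In the monotone case, for every $\eta>0$ and in every dimension, such a change makes the Propp–Wilson algorithm run in nearly linear time (Theorem 2.1).
- In the anti-monotone case with $d\ge3$, there is an $\eta>0$ for which no polynomial time algorithm can sample from any of the perturbed systems, unless NP = RP (Theorem 3.1).

The closest earlier positive results concern the random field Ising model. Weak Gaussian fields give exponential decay of correlations in the nearest-neighbour planar model (DING and XIA 2021; AIZENMAN, HAREL and PELED 2020). Sampling algorithms were obtained for strong random fields by HELMUTH, PERKINS and PETTI (2023), and under a decay of correlations hypothesis by EL ALAOUI *et al.* (2023). Our proof combines the surface tension argument of AIZENMAN and WEHR (1990), in the form given by AIZENMAN and PELED (2019), with the method of MARTINELLI and OLIVIERI (1994) for passing from spatial to temporal mixing. We perturb whole blocks because weak independent fields at single sites do not remove phase coexistence when $d\ge3$ (BRICMONT and KUPIAINEN 1988).

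The negative result requires a way of carrying a bit over a long distance which small fields cannot disturb. We use the gauge theory of WEGNER (1971). Its stability under small fields (FRADKIN and SHENKER 1979) and its use as a memory (DENNIS *et al.* 2002; POULIN, MELKO and HASTINGS 2019) are familiar in physics. Our wires narrow towards their ends, much as in schemes for encoding a single qubit into a topological code (ŁODYGA *et al.* 2015).

The rest of this section fixes the setting. Monotone systems are treated in Section 2 and anti-monotone systems in Section 3.

Let $V$ be a cube in $\mathbb Z^d$ with $N\ge2$ sites. Distances are measured in the maximum norm, and $\preceq$ is the coordinatewise order on $\{0,1\}^V$.

**Definition 1.1.** *A **$(d,R,b)$-system** is a probability measure on $\{0,1\}^V$ of the form*
$$\pi(\sigma)\propto\exp\Big\{-\sum_{A\subseteq V}\Phi_A(\sigma)\Big\},$$
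*where $\Phi_A$ depends only on the values in $A$, vanishes if $A$ has diameter greater than the integer $R\geq 1$, and satisfies $\sum_{A\ni v}\max|\Phi_A|\le b$ for every $v$. The system is **monotone** (resp. **anti-monotone**) if the conditional probability of $\sigma(v)=1$ is always increasing (resp. decreasing) in the values at the other sites. For $h\in\mathbb R^V$, put*
$$\pi^h(\sigma)\propto\pi(\sigma)\exp\Big\{\sum_v h_v\sigma(v)\Big\}.$$
*If $\max_v|h_v|\le\eta$, we call $\pi^h$ an **$\eta$-perturbation** of $\pi$.*

Perturbations preserve both monotonicity and anti-monotonicity. The interaction may vary arbitrarily from place to place, so boundary conditions are included.

**Example 1.1: Pair interactions.** Let the energy be $\sum_{\{v,w\}}J_{vw}\sigma(v)\sigma(w)+\sum_v\mu_v\sigma(v)$. The system is monotone if all $J_{vw}\le0$ and anti-monotone if all $J_{vw}\ge0$. These are the Ising ferromagnets and antiferromagnets with arbitrary fields.

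Both coupling-from-the-past algorithms are based on the Gibbs sampler with uniformly chosen update locations. They run an upper and a lower process, started from all 1's and all 0's. We write $T_*$ for the smallest number of steps into the past that gives coalescence at time 0. The total number of updates is at most a constant multiple of $T_*$, and $T_*$ has the same distribution as the forward coalescence time (HÄGGSTRÖM and NELANDER 1998, Sections 2.2 and 4).

## 2. Monotone systems

### 2.1. The perturbation

Fix $\eta\in(0,1]$ and a multiple $\ell$ of $R$. Partition $\mathbb Z^d$ into cubes of side $\ell$, called *blocks*. Choose $\theta\in[\eta/(2\ell^d),\eta/\ell^d]$ with $e^\theta$ rational. A *block field* is a field $h$ which on each block $B$ takes a constant value
$$\xi_B\in\{\theta,2\theta,\dots,\ell^d\theta\}.$$
Thus $0<h_v\le\eta$. In the *random block field*, the $\xi_B$ are independent and uniform on this set.

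**Theorem 2.1.** *Given $d,R,b$ and $\eta\in(0,1]$, there are $\ell$ and $C$ such that the following holds for the Propp–Wilson algorithm and every monotone $(d,R,b)$-system $\pi$.*

*(a) There is a block field $h$ for which $\pi^h$ has $E[T_*]\le CN\log N$. It can be found deterministically with at most $CN$ arithmetic operations and comparisons, given the numbers $e^{-\Phi_A(\sigma)}$.*

*(b) For large $N$, the random block field $h$ is, with probability at least $1-1/N$, such that $\pi^h$ has $E[T_*]\le N^{1+o(1)}$.*

*The meaning of "large" and the $o(1)$ term depend only on $d,R,b,\eta$.*

### 2.2. The influence of the boundary

Subsets of $\mathbb Z^d$ are intersected with $V$ whenever they index spins. Let $\pi_\Lambda^\tau$ be $\pi^h$ conditioned to agree with $\tau$ outside $\Lambda$, and write $+$ and $-$ for all 1's and all 0's. The law inside $\Lambda$ depends on $h$ only through its values in $\Lambda$. It depends on $\tau$ only through the set $\partial\Lambda$ of sites outside $\Lambda$ within distance $R$ of it.

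By Holley's Theorem, $\pi^\tau_\Lambda$ is stochastically increasing in $\tau$. Hence $\pi^+_\Lambda$ decreases and $\pi^-_\Lambda$ increases as $\Lambda$ grows. The quantity
$$D_\Lambda(v)=\pi_\Lambda^+(\sigma(v)=1)-\pi_\Lambda^-(\sigma(v)=1)$$
is therefore decreasing in $\Lambda$. It is the probability of disagreement at $v$ in any ordered coupling of the two measures.

For a block $B$, let $B^k$ be the cube of $(2k+1)^d$ blocks centred at $B$. Put
$$Y_k(B)=\sum_{v\in B}D_{B^k}(v),\qquad y_k=\max_B E[Y_k(B)],$$
where the expectation is over the random block field.

**Lemma 2.2.** *For every $k\ge0$,*
$$y_{2k+1}\le\frac{(8b+1)R(2k+3)^d}{\eta\ell}\,y_k.$$

**Proof.** Fix $B$ and the field outside $B$, and let $U=B^{2k+1}\setminus B$. Take an ordered coupling $\tau^-\preceq\tau^+$ of $\pi_U^-$ and $\pi_U^+$. These measures do not involve $\xi_B$, so the coupling can be taken independent of $\xi_B$.

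For $0\le j<\ell/R$, let $\Lambda_j$ be the set of sites within distance $jR$ of $B^k$. The sets $\partial\Lambda_j$ are disjoint subsets of $B^{k+1}\setminus B^k\subseteq U$. Fix $j$, and let $m_\tau(t)$ be the mean of $\sum_{v\in B}\sigma(v)$ under $\pi^\tau_{\Lambda_j}$ when $\xi_B=t$. Conditioning outside $\Lambda_j$ and using monotonicity gives
$$Y_{2k+1}(B)\le E_{\tau^\pm}\big[m_{\tau^+}(\xi_B)-m_{\tau^-}(\xi_B)\big].\tag{1}$$

Let $H$ be the number of sites of $\partial\Lambda_j$ at which $\tau^+$ and $\tau^-$ differ. The function $m_\tau(t)$ is the derivative in $t$ of the logarithm of the partition function in $\Lambda_j$. Changing one boundary spin changes this logarithm by at most $2b$. Consequently
$$\int_0^{\ell^d\theta}\big(m_{\tau^+}(t)-m_{\tau^-}(t)\big)\,dt\le4bH.$$

Each $m_\tau$ is increasing in $t$, with values in $[0,\ell^d]$. Its average over the $\ell^d$ values of $\xi_B$ thus exceeds its average over $[0,\ell^d\theta]$ by an amount between 0 and 1. The two functions coincide when $H=0$, and $\ell^d\theta\ge\eta/2$. The average over $\xi_B$ of the difference in (1) is therefore at most $(8b/\eta+1)H$.

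Now $E[H]=\sum_{w\in\partial\Lambda_j}D_U(w)$. Averaging over $j$, we get
$$E_{\xi_B}[Y_{2k+1}(B)]\le\frac{(8b+1)R}{\eta\ell}\sum_{w\in B^{k+1}\setminus B^k}D_U(w).$$
Every block $B'$ in $B^{k+1}\setminus B^k$ satisfies $(B')^k\subseteq U$, so it contributes at most $Y_k(B')$ to the sum. There are fewer than $(2k+3)^d$ such blocks. ■

Let $Q(v,r)=v+[-r,r]^d$. For a field whose values on different blocks are independent, possibly deterministic, put
$$\delta(r)=\max_vE[D_{Q(v,r)}(v)].$$
The next lemma is a standard finite-size criterion.

**Lemma 2.3.** *There is a constant $\kappa=\kappa(d,R)\ge1$ such that, if $\kappa L^{d-1}\delta(L)\le\frac12$ for some integer $L\ge\ell$, then*
$$\delta(r)\le2^{-(r/(5L))^{1/3}}\qquad\text{for all }r\ge L.\tag{2}$$

**Proof.** Take an ordered coupling of the two extreme measures in $Q(v,5L)$. If they agree on $\partial Q(v,3L)$, then their conditional laws inside agree. Otherwise the conditional probabilities at $v$ differ by at most $D_{Q(v,L)}(v)$. Thus
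$$D_{Q(v,5L)}(v)\le D_{Q(v,L)}(v)\sum_{w\in\partial Q(v,3L)}D_{Q(w,L)}(w).$$
The two factors depend on disjoint sets of blocks, so $\delta(5L)\le C_0L^{d-1}\delta(L)^2$ with $C_0=C_0(d,R)\geq1$.

Take $\kappa=5^{d-1}C_0$. Multiplying $L$ by 5 then replaces $\kappa L^{d-1}\delta(L)$ by at most its square. Hence $\delta(5^jL)\le2^{-2^j}$, and (2) follows because $\delta$ is decreasing and $5^{1/3}<2$. ■

### 2.3. The running time

It is convenient to update each site at rate 1 in continuous time. The mean of $T_*$ is $N$ times the mean coalescence time of this process. Fix a field with $\max|h_v|\le1$, let $X^+_t$ and $X^-_t$ be the upper and lower chains, and put
$$\varphi_v(t)=P\big(X_t^+(v)\ne X_t^-(v)\big),\qquad\varphi(t)=\max_v\varphi_v(t).$$
These functions are decreasing in $t$.

**Lemma 2.4.** *There is a constant $C=C(d,R,b)$ such that, whenever $v\in U\subseteq V$ and $|U|\le m$,*
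$$\varphi_v(t)\le D_U(v)+\exp\big\{Cm-t\exp(-Cm^{d/(d+1)})\big\}.$$

**Proof.** On $U$, the two chains lie between the Gibbs samplers for $\pi_U^-$ and $\pi_U^+$, started from the extreme states. All stationary probabilities of these samplers are at least $e^{-Cm}$. It is thus enough to show that their relaxation times are at most $\exp(Cm^{d/(d+1)})$. We use canonical paths (SINCLAIR 1992), as in BERGER *et al.* (2005).

Let $a=R\lceil m^{1/(d+1)}\rceil$. In each coordinate direction, remove slabs of width $R$ with period $a$, choosing the offset so that they contain at most $Rm/a$ sites of $U$. The remainder of $U$ falls into pieces of at most $a^d$ sites, at mutual distances greater than $R$. List the removed sites first, and then the pieces one at a time. Wherever this list is split, the terms $\Phi_A$ that meet both parts all meet a set of at most
$$k=dRm/a+a^d\le Cm^{d/(d+1)}$$
sites.

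Join $\sigma$ to $\sigma'$ by changing spins in the listed order. If $\zeta$ is an intermediate configuration and $\zeta'$ is the complementary mixture of $\sigma$ and $\sigma'$, then
$$\pi_U^\pm(\sigma)\pi_U^\pm(\sigma')\le e^{4bk}\pi_U^\pm(\zeta)\pi_U^\pm(\zeta').$$
Given a transition out of $\zeta$, the configuration $\zeta'$ determines the pair $(\sigma,\sigma')$. Paths have length at most $m$, and flip rates are bounded below. The relaxation time is therefore at most $Cme^{4bk}$. ■

The following inequality is due to MARTINELLI and OLIVIERI (1994). We give the argument to show that it needs no translation invariance.

**Lemma 2.5.** *For all $t$ and all integers $r\geq0$,*
$$\varphi(2t)\le(2r+1)^d\varphi(t)^2+\max_vD_{Q(v,r)}(v).$$

**Proof.** Fix $v$, let $Q=Q(v,r)$, and let $A$ be the event that $X_t^+$ and $X_t^-$ agree on $Q$. Its complement has probability at most $(2r+1)^d\varphi(t)$. Given any history up to time $t$, the probability of disagreement at $v$ at time $2t$ is at most $\varphi(t)$. This accounts for the first term.

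Let $Z$ be a stationary chain driven by the same updates. At time $t$, start Gibbs samplers $Z^\pm$ for $\pi_Q^\pm$ from the restriction of $Z_t$ to $Q$, again with the same updates. We always have $Z^-\preceq Z^+$. On $A$, the chains $X^\pm$ lie between them in $Q$ from time $t$ onwards.

The starting law of $Z^\pm$ lies stochastically between $\pi_Q^-$ and $\pi_Q^+$. So the law of $Z^+$ stays below $\pi_Q^+$, and that of $Z^-$ stays above $\pi_Q^-$. The probability that $A$ occurs and there is disagreement at $v$ at time $2t$ is thus at most $E[Z_{2t}^+(v)-Z_{2t}^-(v)]\le D_Q(v)$. ■

**Proof of Theorem 2.1.** Put $k=2^{2d}-1$, $K=(2k+1)^d$ and $L=(k+1)\ell$. Since $y_0\le\ell^d$, applying Lemma 2.2 $2d$ times gives
$$y_k\le C(d,R,b)\,\eta^{-2d}\ell^{-d}.$$
We may therefore fix $\ell$ so large that
$$\kappa L^{d-1}(2K)^Ky_k\le\tfrac12.\tag{3}$$
For $v\in B$ we have $B^k\subseteq Q(v,L)$, and hence $D_{Q(v,L)}(v)\le Y_k(B)$. From now on, constants may depend on $d,R,b,\eta$.

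*(a)* Each $Y_k(B)$ depends on at most $K$ block values, and each block value affects at most $K$ of these variables. Fix the block values one at a time. By Markov's inequality, at each step there is a value for which none of the affected conditional expectations increases by more than a factor $2K$. Finding it takes a bounded number of operations. At the end, $Y_k(B)\le(2K)^Ky_k$ for all $B$. By (3) and Lemma 2.3, the resulting deterministic field satisfies (2).

Suppose that $\varphi(t)\le e^{-x}$ with $x\ge2$. Lemma 2.5 with $r=\lceil5L(3x)^3\rceil$ gives $\varphi(2t)\le Cx^{3d}e^{-2x}$, where $C\geq 1$. Define
$$x_{j+1}=2x_j-3d\log x_j-\log C.$$
If $x_0$ is a sufficiently large constant, then
$$\sum_{j\geq0}2^{-j-1}\big(3d\log(2^jx_0)+\log C\big)\le x_0/2,$$
and induction gives $2^{j-1}x_0\le x_j\le2^jx_0$.

By (2) and Lemma 2.4, there is a constant $t_0$ with $\varphi(t_0)\le e^{-x_0}$. Hence $\varphi(2^jt_0)\le e^{-x_j}$, so that $\varphi(t)\le Ce^{-ct}$. A union bound over the sites shows that the mean coalescence time is at most $C\log N$.

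*(b)* By (3), the random block field also satisfies (2). Put
$$\lambda=\lceil\log N\rceil,\qquad r=\lambda^4,\qquad s=\lceil(\log\lambda)^4\rceil,\qquad x=\tfrac14(2r+1)^{-d}.$$
For large $N$, (2) and Markov's inequality show that, with probability at least $1-N^{-2}$,
$$\max_vD_{Q(v,r)}(v)\le N^{-3}.\tag{4}$$

Partition $\mathbb Z^d$ into cubes of side $s$, called *cells*. Call a cell *bad* if it contains a site $v\in V$ with $D_{Q(v,s)}(v)>x/(2\lambda^2)$. This has probability at most $p=2s^d\lambda^2\delta(s)/x$, which tends to 0 by (2). For large $N$, cells whose indices are congruent modulo 5 in every coordinate are bad independently.

Regard touching cells as adjacent. There are at most $NC^\lambda$ connected sets of $\lambda$ cells meeting $V$, and each is entirely bad with probability at most $p^{\lambda/5^d}$. With probability at least $1-N^{-2}$, every cluster of bad cells thus has fewer than $\lambda$ cells. Fix a field with this property and with (4).

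Every site $v$ lies in a set $U$ with
$$|U|\le\lambda(5s)^d\le\lambda^2,\qquad D_U(v)\le x/2.$$
Indeed, if the cell of $v$ is not bad, take $U=Q(v,s)$. Otherwise let $\Gamma$ be the union of the cells in its bad cluster, and let $U$ consist of the sites within distance $2s$ of $\Gamma$. No site of $\partial\Gamma$ lies in a bad cell, so
$$D_U(v)\le\sum_{w\in\partial\Gamma}D_{Q(w,s)}(w)\le x/2.$$

Since $(\lambda(5s)^d)^{d/(d+1)}=o(\log N)$, Lemma 2.4 gives $\varphi(t_0)\le x$ for some $t_0=N^{o(1)}$. Put $\psi=(2r+1)^d\varphi$ and $z=(2r+1)^dN^{-3}\le\frac14$. By Lemma 2.5 and (4), $\psi(2t)\le\psi(t)^2+z$. Induction now gives
$$\psi(2^jt_0)\le\max\{2^{-2^j-1},2z\}.$$
Thus $\varphi(t_1)\le1/(2N)$ for some $t_1\le C\lambda t_0$. Successive time intervals of length $t_1$ bring about coalescence independently, each with probability at least $\frac12$. The mean coalescence time is at most $2t_1=N^{o(1)}$. ■

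## 3. Anti-monotone systems

### 3.1. Hardness under perturbation

Theorem 2.1 has no anti-monotone counterpart in three or more dimensions.

**Theorem 3.1.** *Let $d\ge3$. There are constants $R,b$ and $\eta,c>0$, and a family $\mathcal F$ of anti-monotone $(d,R,b)$-systems, with the following properties. The systems have pair interactions, and their numbers $e^{-\Phi_A(\sigma)}$ belong to a fixed finite set of rationals.*

*(a) Suppose that a randomized algorithm, given $\pi\in\mathcal F$, runs in expected time polynomial in $N$. Suppose also that the law of its output is within total variation distance $\frac12$ of some $\eta$-perturbation of $\pi$, or of some mixture of such perturbations. Then* NP = RP.

*(b) There are systems in $\mathcal F$ with arbitrarily large $N$ such that, for every $\eta$-perturbation, the anti-monotone coupling-from-the-past algorithm has $E[T_*]\ge\exp(cN^{1/(2d)})$.*

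The proof embeds an arbitrary graph of maximum degree 3 in the lattice, replacing its edges by long wires. A perturbation can change the energy of a wire by $\eta$ times its volume. We must arrange that all but a bounded part of the resulting change in free energy is independent of the bit that the wire carries.

### 3.2. Averaging over gauge transformations

Tile $\mathbb R^3$ by unit cubes centred at the points of $\mathbb Z^3$, and consider their faces, edges and corners. The distance between two faces is the distance between their centres. Sums of bits are taken modulo 2, and $C$ denotes absolute constants.

If $g$ assigns bits to corners, let $\mathrm dg(e)$ be the sum over the two ends of the edge $e$. If $a$ assigns bits to edges, let $\mathrm da(f)$ be the sum over the four edges of the face $f$. We identify $\mathrm da$ with the set of faces where it equals 1. Clearly $\mathrm{dd}g=0$, and every cube has an even number of faces in $\mathrm da$. Since boxes and $\mathbb R^3$ are contractible, the converses hold:

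(i) If $\mathrm dc=0$ on all faces of a box, then $c=\mathrm dg$ on that box for some $g$.

(ii) Any set of faces containing an even number of the faces of every cube equals $\mathrm dc$ for some $c$.

Let $X$ be a finite set of faces. For $f\in X$, let $u_f$ be a real function of the bits on the edges of $f$. With $g$ uniformly distributed, put
$$W(a)=\log E_g\exp\Big\{\sum_{f\in X}u_f(a+\mathrm dg)\Big\}.$$
The *cost* of a set $G$ of faces is $\sum_{f\in G}2^{-\operatorname{dist}(f,X)/2}$.

**Lemma 3.2.** *There is an absolute constant $\varepsilon\in(0,1)$ such that, if $|u_f|\le\varepsilon$ for all $f$, then for all $a$ and $c$,*
$$|W(a+c)-W(a)|\le C\operatorname{cost}(\mathrm dc).$$

**Proof.** For $t\in[0,1]$, let $\nu_{a,t}$ be the law on $g$ with weight $\exp\{t\sum_fu_f(a+\mathrm dg)\}$. Then
$$W(a)=\int_0^1\sum_{f\in X}\nu_{a,t}\big[u_f(a+\mathrm dg)\big]\,dt.$$
A corner belongs to 12 faces and interacts only with corners at distance 1, of which there are 26. Choose $\varepsilon$ so small that its conditional probabilities vary by at most $1/52$. Dobrushin's condition then holds with constant $\frac12$.

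We use the following consequence of Dobrushin's comparison theorem (GEORGII 1988, Theorem 8.20). If another measure has the same single-site conditional laws as $\nu_{a,t}$ at all corners within distance $\rho$ of $f$, then the two marginals on the corners of $f$ differ by at most $C2^{-\rho}$ in total variation.

Let $\rho=\operatorname{dist}(f,\mathrm dc)$, and suppose that $\rho\ge3$. By (i), $c=\mathrm dg_0$ on the box spanned by the corners within distance $\rho-1$ of the centre of $f$. Substituting $g+g_0$ for $g$ turns $\nu_{a+c,t}$ into a measure with the same conditional laws as $\nu_{a,t}$ at the interior corners of this box. It also turns $u_f(a+c+\mathrm dg)$ into $u_f(a+\mathrm dg)$.

The contributions of $f$ to $W(a+c)$ and $W(a)$ thus differ by at most $C2^{-\rho}$. This is trivially true for $\rho<3$ as well. Finally,
$$\sum_{f\in X}2^{-\operatorname{dist}(f,\mathrm dc)}\le\sum_{f'\in\mathrm dc}\ \sum_{f\in X}2^{-\operatorname{dist}(f,f')}\le C\operatorname{cost}(\mathrm dc).\qquad■$$

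### 3.3. Wires

A wire is a hollow pipe which narrows at both ends. Let $L$ and $w$ be positive integers with $L+1\le2^{w/4}$. Put
$$r(i)=\min\{\lfloor i/4\rfloor,\lfloor(L-i)/4\rfloor,w\}\quad\text{for }0\le i\le L,$$
and $r(i)=0$ for other $i$. Note that
$$|r(i)-r(i')|\le|i-i'|/4+1.\tag{5}$$
Each value smaller than $w$ is taken at most 8 times in $[0,L]$.

The cube centred at $(i,j,k)$ has *layer* $i$ and *radius* $\rho=\max\{|j|,|k|\}$. If $0\le i\le L$, it belongs to the *hole* when $\rho\le r(i)$, and to the *wall* when $r(i)<\rho\le2r(i)+2$. All other cubes are *outside*.

Only two faces separate a hole cube from an outside cube. They are the face $f_0$ between $(-1,0,0)$ and $(0,0,0)$, and the face $f_1$ between $(L,0,0)$ and $(L+1,0,0)$.

Let $X$ be the set of faces of wall cubes. A configuration $a$ of the wire assigns bits to the edges of wall cubes, which include the edges of $f_0$ and $f_1$. Given end values $x,y\in\{0,1\}$, consider the checks
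$$\mathrm da(f)=0\quad(f\in X),\qquad\mathrm da(f_0)=x,\qquad\mathrm da(f_1)=y.$$
Let $F(a;x,y)$ be the set of faces whose check fails, and put
$$Z(x,y)=\sum_a\exp\Big\{-\beta|F(a;x,y)|+\sum_{f\in X}u_f(a)\Big\}.$$

The next lemma says that a wire acts as a single bond of strength about $\beta$, whatever its length and whatever the perturbation.

**Lemma 3.3.** *There is an absolute constant $C_1$ such that, if $\beta\ge C_1$ and $|u_f|\le\varepsilon$ for all $f$, then*
$$\Big|\log\frac{Z(x,y)}{Z(0,0)}+\beta\mathbf 1_{\{x\ne y\}}\Big|\le C_1.$$

**Proof.** The set $F$ is unchanged when $\mathrm dg$ is added to $a$. Averaging over $g$ gives
$$Z(x,y)=\sum_a\exp\{-\beta|F(a;x,y)|+W(a)\}.$$

*Changing both ends.* Let the *axis* be the set of faces between $(i,0,0)$ and $(i+1,0,0)$, for $i\in\mathbb Z$. By (5), the $i$th of these has distance at least $\frac45r(i)-1$ from $X$. Beyond the ends of the wire the distance grows linearly. Since $L+1\le2^{w/4}$, the axis has cost at most $C$.

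By (ii), the axis equals $\mathrm dc$ for some $c$. It contains $f_0$ and $f_1$ but no face of $X$, so $F(a+c;x+1,y+1)=F(a;x,y)$. Lemma 3.2 yields
$$\big|\log Z(x+1,y+1)-\log Z(x,y)\big|\le C.$$

Changing $x$ affects only one check, so $Z(1,0)\ge e^{-\beta}Z(0,0)$. It remains to prove that $Z(1,0)\le e^{C-\beta}Z(0,0)$.

*A path of failed checks.* Fix $a$. Form a graph with one vertex for each wall cube, one for the hole and one for the outside, and with the faces in $F(a;1,0)$ as edges. Wall cubes have even degree. The sum of $\mathrm da$ over the boundary of the hole is 0, while the end values sum to 1, so the hole has odd degree. Hence $F(a;1,0)$ contains a path $\gamma$ which leads from a hole cube to an outside cube through distinct wall cubes. It may consist of $f_0$ or $f_1$ alone.

Suppose that $\gamma$ crosses $m$ faces, starts in layer $i$ and ends in layer $i'$. If $i'\notin[0,L]$, then $m\ge4r(i)$. Otherwise, (5) gives
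$$r(i)+m>2r(i')+2\ge2r(i)-m/2.$$
In both cases $r(i)\le2m$. The number of possible starting cubes is therefore at most $8(2m+1)(4m+1)^2$ if $2m<w$, and at most $2^{m/2}(4m+1)^2$ otherwise. So there are at most $C^m$ possible paths of length $m$.

*Removing the path.* Extend $\gamma$ to a doubly infinite path of cubes. From its starting cube, go within the hole and within layer $i$ to $(i,0,0)$, which takes at most $4m$ steps. Then follow the axis to $-\infty$. From its final cube, go straight away from the axis within layer $i'$, increasing the radius at each step. This last part stays outside, and by (5) its distance from the wall after $t$ steps is at least $\frac23(t-4)$.

By (ii), the faces crossed an odd number of times form a set $\mathrm dc_\gamma$, and its cost is at most $Cm$. The only face carrying a check that the two extensions cross is $f_0$, which they cross once. Changing $x$ from 1 to 0 compensates for this crossing, so
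$$F(a+c_\gamma;0,0)=F(a;1,0)\setminus\gamma.$$
For fixed $\gamma$, the map $a\mapsto a+c_\gamma$ is injective. Lemma 3.2 now gives
$$Z(1,0)\le Z(0,0)\sum_{m\ge1}C^me^{(C-\beta)m},$$
which is the required bound when $\beta$ is large. ■

### 3.4. The reduction

Each check can be imitated by anti-monotone pair interactions.

**Lemma 3.4.** *Let $e^\beta\ge2$ be an integer and $\eta=\varepsilon/200$. Consider a parity check on at most five bits $x_j$. There is an anti-monotone pair interaction with rational Boltzmann factors, on these bits and at most 96 auxiliary bits, with the following property. For any fields of size at most $\eta$ on the auxiliary bits, summing over those bits gives the weight*
$$e^\beta\exp\{-\beta\mathbf 1_{\{\text{the check fails}\}}+u(x)\},\qquad\text{where }|u|\le\varepsilon-4\eta.$$

**Proof.** For each of the at most 16 patterns $z$ that pass the check, introduce a bit $y_z$ with weight $(e^\beta-1)^{y_z}$. For each $j$ with $z_j=0$, add the energy $Jy_zx_j$. For each $j$ with $z_j=1$, introduce a bit $x'_{z,j}$ and add the energy
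$$J(x_j+x'_{z,j}-1)^2+Jy_zx'_{z,j}.$$
All products of distinct bits have nonnegative coefficients, so the interaction is anti-monotone.

As $J\to\infty$, the sum over the auxiliary bits without perturbation tends to
$$\prod_z\big(1+(e^\beta-1)\mathbf 1_{\{x=z\}}\big),$$
which is $e^\beta$ if the check passes and 1 otherwise. Choose an integer $e^J$ so large that the error in the logarithm is at most $\varepsilon/2$. The fields change the logarithm by at most $96\eta$, and $\varepsilon/2+96\eta=\varepsilon-4\eta$. ■

**Proof of Theorem 3.1.** We use three known facts, with a common constant $\alpha>0$ in the last two.

1. A graph of maximum degree 3 with $n$ vertices can be drawn, in polynomial time, in a cube of side $O(n)$ in $\mathbb Z^3$. The edges are lattice paths with at most three bends, which meet only at common endpoints (EADES, SYMVONIS and WHITESIDES 2000).
2. Given such a graph and an integer $t$, it is NP-hard to distinguish a maximum cut of at least $t$ from one of at most $t-\alpha n$ (BERMAN and KARPINSKI 1999).
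3. For all large even $n$, there is a 3-regular graph in which every set of $n/2$ vertices has at least $\alpha n$ outgoing edges (BOLLOBÁS 1988).

*The construction.* Let $G$ have maximum degree 3 and $n$ vertices, with $n$ large. Draw it as in fact 1, and call its vertices and bends *nodes*. There are at most $6n$ nodes, joined by at most $6n$ straight segments. Give each segment $e$ a label $t_e\in\{0,1\}$, to be chosen below.

Magnify the drawing by the factor $10n$. Along each segment lay a wire with $w=n$, whose end cubes are centred at distance 10 from the two nodes. The condition $L+1\le2^{w/4}$ holds because $L=O(n^2)$.

The wires are disjoint. Segments without a common node are at distance at least $10n$, whereas wires have radius at most $2n+3$. Wires leaving a common node lie in disjoint cones, since their radius is smaller than the axial distance from the node.

Put a bit $s_v$ at each node $v$. The wire along $e=(u,v)$ is given the end values $x=s_u$ and $y=s_v+t_e$. Every check is now a parity check on four or five bits, and we replace it by the interaction of Lemma 3.4.

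Attach each bit to its node, to the midpoint of its edge, or to the centre of its face. These points lie in $\frac12\mathbb Z^3$, and each carries at most 96 bits. A further magnification by 10 leaves room to place all the bits at distinct nearby sites of $\mathbb Z^3\subseteq\mathbb Z^d$. Fill up a cube with non-interacting bits.

Each bit takes part in boundedly many terms, all of bounded range. We have thus constructed, in polynomial time, an anti-monotone $(d,R,b)$-system $\pi$ with $n\le N\le(Cn^2)^d$. Here $R$ is absolute and $b$ depends only on $\beta$. Once $\beta$ is fixed, these systems form the family $\mathcal F$.

*The law of the node bits.* Let $\max|h_v|\le\eta$, and sum over the auxiliary bits. Assign the field on each edge bit to one face of $X$ containing that edge. Every face then carries a perturbation of size at most $\varepsilon$.

Given $s$, the sum over the remaining bits factorizes over the wires. Up to a constant, each factor is within $e^{\pm2\varepsilon}$ of the corresponding $Z(x,y)$, the error coming from $f_0$ and $f_1$. Let $M(s)$ be the number of segments $e=(u,v)$ with $s_u+s_v\ne t_e$. By Lemma 3.3,
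$$\pi^h(s)\propto\exp\{-\beta M(s)+\mathcal E(s)\},\qquad|\mathcal E(s)|\le C_2n,\tag{6}$$
where $C_2$ is absolute and the fields on the node bits are included in $\mathcal E$. Fix $\beta\ge C_1$, with $e^\beta\geq2$ an integer, such that
$$2^6e^{2C_2-\alpha\beta}\le e^{-1}.$$
If $s^*$ minimizes $M$, then (6) gives
$$\pi^h\big(M(s)\ge M(s^*)+\alpha n\big)\le e^{-n}\pi^h(s^*).\tag{7}$$

*(a)* On each edge of $G$, label exactly one segment 1. The node bits at the vertices of $G$ define a cut, and at most $M(s)$ edges are left uncut. Conversely, any cut extends to the bends so that $M(s)$ equals the number of uncut edges.

By (7), under any $\eta$-perturbation the cut falls short of the maximum by less than $\alpha n$, except with probability $e^{-n}$. The same holds for mixtures. The supposed algorithm therefore finds such a cut with probability at least $\frac14$. Stopping it after eight times its polynomial time bound leaves a success probability of at least $\frac18$.

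Accept if the cut found has more than $t-\alpha n$ edges. This solves the problem in fact 2 with one-sided error, so NP = RP.

*(b)* Take $G$ as in fact 3, and label all segments 0. Let $A_-$, $A_0$ and $A_+$ be the events that fewer than, exactly, and more than $n/2$ vertices of $G$ have the bit 1. Both constant configurations $s$ have $M(s)=0$, while $M(s)\ge\alpha n$ on $A_0$. By (7),
$$\pi^h(A_0)\le e^{-n}\min\{\pi^h(A_-),\pi^h(A_+)\}.$$

A Gibbs sampler started from $\pi^h(\cdot\mid A_\pm)$ has law at most $\pi^h/\pi^h(A_\pm)$ at all times. It therefore visits $A_0$ within $T$ steps with probability at most $Te^{-n}$. The two samplers cannot meet unless one of them visits $A_0$.

Both samplers lie between the upper and lower processes of the anti-monotone algorithm (HÄGGSTRÖM and NELANDER 1998, Lemma 2.3). Hence $P(T_*\le T)\le2Te^{-n}$, so that $E[T_*]\ge\frac12\lfloor e^n/4\rfloor$. The claim follows from $N\le(Cn^2)^d$. ■

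### 3.5. Concluding remarks

Anti-monotone Markov random fields on bipartite graphs fall on the monotone side of the divide. Flipping the odd sites makes such a system monotone and identifies the two algorithms (HÄGGSTRÖM and NELANDER 1998, Section 3). Theorem 2.1 therefore applies, with a staggered perturbation, to every nearest-neighbour Ising antiferromagnet on $\mathbb Z^d$ with bounded couplings and fields.

The samples in Theorem 2.1 are exact for $\pi^h$, which need not be close to $\pi$ in total variation, and the constants are far too large for practical use. The random-cluster model does not have finite range and is not covered. Our wires need three dimensions, and we do not know whether Theorem 3.1(a) holds in the plane.
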